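\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Value of Decomposed Feedback: Minimax Rates for Optimizing Composite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Value of Decomposed Feedback}
\institute{}
\maketitle

\begin{abstract}
Many objectives in Bayesian optimization have the form $g(f_1(x),\dots,f_J(x))$, and experiments show that measuring the components separately helps. To say how much it helps, one must know the best performance attainable without those measurements. We determine the minimax exponents in both settings. The components lie in RKHS balls of smoothness $\nu$ on $[0,1]^d$, and $g$ has H\"older smoothness $s\ge1$. After $T$ queries, the minimax optimization error is $T^{-1/(m+2)+o(1)}$ with noise and $T^{-1/m+o(1)}$ without noise. With decomposed feedback and known $g$, we have $m=d/\nu$. When only the reward is observed, $J<d$ and $\nu>1$, we prove that
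\[
m=\max\Big\{\frac d\nu,\ \frac1s\Big(J-1+\frac{d-J+1}{\min\{\nu,2\}}\Big)\Big\},
\]
and $m=d/\min\{\nu,s\}$ in the remaining cases. This exponent is the same whether or not $g$ is known. If $g$ is unknown, hiding a single least smooth component is as harmful as hiding all of them. For Lipschitz $g$ we also determine the cumulative regret. With squared exponential kernels and $J<d$, it is $T^{1/2+o(1)}$ with decomposed feedback and $\Theta(T^{(d+J+1)/(d+J+3)})$ without it.

\keywords{Decomposed feedback \and Composite functions \and Kernel bandits \and Minimax rates}
\end{abstract}

\section{Introduction}

The outcome of an experiment is often assembled from parts. The burden of an epidemic combines infections in several age groups, and perceived temperature combines heat, humidity and wind. A decision maker can record the final outcome alone, or invest in measuring each part. To choose between the two, the decision maker needs to know what the extra measurements are worth.

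Wang, Wilder, Suen, Dilkina and Tambe \cite{wang} call these measurements \emph{decomposed feedback}. They show that it lowers the posterior variance of a linear combination of Gaussian processes (GPs). They also give a no-regret algorithm, D-GPUCB, for objectives $g(f_1,\dots,f_J)$ with a known Lipschitz $g$. It outperforms GP-UCB \cite{srinivas} in their experiments, most clearly when $g$ is nonlinear. Astudillo and Frazier \cite{af19} report gains of several orders of magnitude in the same kind of problem.

Such comparisons leave the main question open. Their baselines lack the measurements, but they also ignore the structure of the objective. A better algorithm might exploit that structure while seeing only the reward. The value of the measurements is the gap to the \emph{best} such algorithm. Finding it is a problem about a nonconvex class of functions, to which the usual analysis through information gain does not apply.

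In this paper, we determine this gap in the minimax sense. Our first contribution is the exponent of the optimization error for every input dimension, number of components, inner smoothness, and outer smoothness $s\ge1$, with and without noise (Theorem~\ref{thm:error}). It gives a necessary and sufficient condition for decomposed feedback to improve the exponent. Our second contribution separates the value of measuring the components from the value of knowing $g$, and shows that the latter vanishes without the former. Third, for Lipschitz $g$, which is the assumption of \cite{wang}, we determine the cumulative regret as well (Theorem~\ref{thm:regret}). Finally, we show that for smoother $g$ the two criteria can have different exponents (Theorem~\ref{thm:gap}).

The main work is an upper bound for a learner who sees only the reward. It rests on a trade-off. If the inner map is nearly singular at a maximizer, the objective is easier to learn near that point. If it is far from singular, a long curve of other maximizers passes through the point, and most of the domain can be skipped.

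\subsection{Additional Related Works}

For a single function in a reproducing kernel Hilbert space (RKHS), minimax rates are known without noise \cite{bull} and, up to logarithmic factors, with noise \cite{scarlett,ma}. Work on composite objectives and function networks \cite{af19,af21,xu,li} studies learners who see the intermediate values. Our rate for decomposed feedback with known $g$ follows from standard methods, and we include it for comparison. Ye et al.\ \cite{ye} recently studied whether observing the inner function helps and how this depends on $g$. We know of no earlier determination of the minimax rate when the components are hidden.

Lipschitz bandits \cite{kleinberg} cover our objectives but ignore their structure. Multi-index bandits \cite{multi} treat a linear inner map. Dong, Yang and Ma \cite{dong} observed that a ReLU can hide a small rewarding cap, and our hard instances build on this idea.

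The closest work in technique is that of Juditsky, Lepski and Tsybakov \cite{jlt}. They estimate a composition with $J=1$ in the supremum norm by adapting to a local index direction. Uniform estimation does not give the optimal rate for optimization. On H\"older classes with $J=s=1$ and $1<\nu\le2$, its exponent is $1+(d-1)/\nu$, whereas ours is $d/\nu$ for $d\ge2$. We borrow the use of commuting convolution filters from \cite{jlt,gl}, minimum distance estimation from \cite{yatracos}, and the repeated fitting of a residual on fresh samples from \cite{gross}. Classifying points by the singular values of a Jacobian goes back to quantitative Sard theory \cite{yomdin}.

\section{Preliminaries}

\subsection{H\"older Classes}

For $a>0$, let $n=\lceil a\rceil-1$. The norm $\|u\|_{C^a}$ is the maximum of the supremum norms of the partial derivatives of $u$ of order at most $n$ and the $(a-n)$-H\"older seminorms of those of order $n$. Thus $C^1$ consists of the bounded Lipschitz functions. We write $B(x,w)$ for a closed Euclidean ball. The positive constants $c,C$ may change from line to line. They may depend on all fixed parameters, but never on the horizon $T$, the accuracy $\eps$, or the instance.

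\subsection{Kernels}\label{sec:kernels}

We consider the three kernel families used in \cite{wang}: Mat\'ern with smoothness $\nu\in(0,\infty)$, squared exponential, and rational quadratic. For the last two we set $\nu=\infty$. Length scales are arbitrary and $k(0)=1$. We use the following standard facts (see \cite{kanagawa} and the Sobolev embedding theorem).
\begin{itemize}
\item The RKHS norm on $\R^d$ is translation invariant. For the Mat\'ern kernel it is equivalent to the Sobolev norm of order $\nu+d/2$.
\item The RKHS embeds in $C^{\nu'}(\R^d)$ for every $\nu'<\nu$, and also for $\nu'=\nu$ if $\nu$ is finite and not an integer.
\item We have $k(x)=\bar k(|x|^2)$, where $\bar k$ is a mixture of decaying exponentials. In particular, $\bar k$ is convex and $\bar k'<0$ on $(0,\infty)$.
\end{itemize}

\section{Decomposition}

\subsection{Function Decomposition}

\begin{definition}[Composite Objective]\label{def:f}
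Fix $s\ge1$ and kernels $k_1,\dots,k_J$ of smoothness $\nu_1,\dots,\nu_J$. A composite objective on $\X=[0,1]^d$ is
\[
f=g\circ F,\qquad F=(f_1,\dots,f_J),
\]
where $f_j$ lies in the unit ball of the RKHS of $k_j$ and $\|g\|_{C^s(\R^J)}\le1$.
\end{definition}

The kernels may differ. We put $\nu=\min_j\nu_j$ and order the components so that $\nu_J=\nu$. The case $s=1$ is the RKHS counterpart of the general decomposition in \cite{wang}, where the components are drawn from GPs instead.

\subsection{Bandit Problem with and without Decomposed Feedback}

In round $t$, a possibly randomized learner chooses $x_t\in\X$. It observes the reward $f(x_t)$ and, depending on the model, some of the values $f_j(x_t)$. Each observation carries independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$. We compare four models.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Model & Outer function $g$ & Observed components\\
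\hline
D (decomposed) & known & all\\
U (unknown $g$) & unknown & all\\
A (aggregated) & known & none\\
P (partial) & unknown & $f_1,\dots,f_{J-1}$\\
\hline
\end{tabular}
\end{center}

\section{Problem Statement}

Let $f^*=\max_\X f$. A learner who recommends $\hat x$ after $T$ rounds has optimization error $\E[f^*-f(\hat x)]$. Its cumulative regret is $\E\sum_{t\le T}(f^*-f(x_t))$. We denote the minimax values of these criteria by $E_T$ and $R_T$. When $g$ is known, minimax means $\sup_g\inf_{\rm learner}\sup_F$. When $g$ is unknown, it means $\inf_{\rm learner}\sup_{g,F}$. Recommending a uniformly chosen past action shows that $R_T\ge TE_T$. Our aim is to find the exponents of $E_T$ and $R_T$ as $T\to\infty$.

\section{Minimax Rates}

Put $\beta=\min\{\max\{\nu,1\},2\}$ and
\[
\mu=\begin{cases}J-1+(d-J+1)/\beta,&J<d,\\ d,&J\ge d.\end{cases}
\]
The exponents of the four models are
\begin{equation}\label{eq:m}
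m_{\rm D}=\frac d\nu,\qquad
m_{\rm U}=\max\Big\{\frac d\nu,\frac{\min\{J,d\}}s\Big\},\qquad
m_{\rm A}=m_{\rm P}=\max\Big\{\frac d\nu,\frac\mu s\Big\}.
\end{equation}
We write $m$ for the exponent of the model under discussion. All proofs are in the Appendix.

\begin{theorem}\label{thm:error}
For all $d,J\ge1$, $\nu\in(0,\infty]$ and $s\ge1$, and in each of the four models,
\[
E_T=T^{-1/(m+2)+o(1)}\quad\text{if }\sigma>0,\qquad
E_T=T^{-1/m+o(1)}\quad\text{if }\sigma=0.
\]
For $\sigma=m=0$ this means decay faster than every power of $T$. In models A and P, the rate is attained by a learner who neither knows $g$ nor observes any component.
\end{theorem}

So when $g$ is known, decomposed feedback improves the exponent if and only if $s<\nu\mu/d$.

\begin{theorem}\label{thm:regret}
Let $\sigma>0$. Then $R_T=T^{(m+1)/(m+2)+o(1)}$ in models D and U. The same holds in models A and P if $s=1$, or $J\ge d$, or $s\ge\nu$. If $s=1$ and $\nu\notin\{1,2\}$, then in models A and P
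\[
R_T=\Theta\big(T^{(m+1)/(m+2)}\big).
\]
\end{theorem}

Theorem~\ref{thm:regret} omits models A and P in the range $J<d$, $1<s<\nu$. Its formula can fail there, because the queries that best locate the optimum may have poor rewards.

\begin{theorem}\label{thm:gap}
Consider model A with $\sigma>0$, $d=7$, $J=3$, $s=10$ and all $\nu_j=29/2$. Then $R_T\ge cT^{3/5}$, whereas $TE_T=T^{43/72+o(1)}$ and $43/72<3/5$.
\end{theorem}

\section{Algorithms}

An \emph{$\eps$-evaluation} at $x$ returns the observable values at $x$, each with an arbitrary error of at most $\eps$. It takes one round without noise, and is obtained by averaging when there is noise.

Our upper bounds use only a H\"older bound on $F$. In this section and its proofs, we therefore assume that $\nu<\infty$ and $\|f_j\|_{C^\nu}\le C$. The exponents \eqref{eq:m} are continuous in $1/\nu$. By Section~\ref{sec:kernels}, this assumption costs at most a factor $T^{o(1)}$.

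\subsection{Local Polynomial Regression}

When the components are visible, or when the structure offers nothing beyond smoothness, local polynomials suffice, as in \cite{liu}.

\begin{proposition}\label{prop:poly}
Consider model D or U, or suppose that only rewards are used and that $J\ge d$ or $s\ge\nu$. For every finite $S\subset\X$ and $\eps\in(0,1]$, at most $C\eps^{-m}$ $\eps$-evaluations, all inside $S$, give an estimate of $f$ with error at most $C\eps$ on $S$.
\end{proposition}

\subsection{Nearly Singular Points and Long Fibers}

For the rest of this section the learner sees only rewards and does not know $g$. We first remove the boundary by substituting $x_i=(1+\cos2\pi y_i)/2$. This smooth map takes the torus $\R^d/\mathbb Z^d$ onto $\X$, and changes H\"older norms by at most a constant factor. We may therefore regard $F$ and $f$ as periodic functions on $\R^d$.

For $J<d$ and $\nu>1$, let $\tau_F(x)$ be the smallest of the $J$ singular values of $DF(x)$. The next lemma states the trade-off described in the introduction.

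\begin{lemma}\label{lem:fiber}
Let $J<d$, $\nu>1$ and $w\in(0,1]$. There are a power of two $\kappa\in[1,C/w]$ and at least $c\kappa$ maximizers of $f$, pairwise at distance at least $w$ on the torus, at each of which $\tau_F\le\kappa w^{\beta-1}$.
\end{lemma}

\begin{proposition}\label{prop:volume}
If $s=1$, then for every $\eps\in(0,1]$ the set $\{f\ge f^*-\eps\}$ has volume at least $c\eps^{m_{\rm A}}$ on the torus.
\end{proposition}

This gives a simple optimal algorithm for Lipschitz $g$. Draw $\lceil T^{m/(m+2)}\rceil$ arms uniformly from the torus, which is the product arcsine law on $\X$, and run the finite-armed algorithm MOSS \cite{moss} on them. Subsampling arms is a familiar device \cite{wam}; Proposition~\ref{prop:volume} says how few are needed.

\subsection{Window Search Algorithm}

When $s>1$, the set of near-optimal points can be too small for random search. We instead reconstruct $f$ in randomly chosen windows. Let $J<d$ and $s<\nu$. Fix an integer $r>\nu$, take $\eps$ sufficiently small, and set
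\[
\theta=\eps^{1/r},\qquad\delta=\eps^{1/s},\qquad w=\delta^{1/\beta}.
\]
Let $\cC(x_0,\kappa)$ be the class of objectives $g\circ F$ for which $\tau_F\le\kappa w^{\beta-1}$ at some point of $B(x_0,w)$. This class is not linear. However, the difference of any two of its members is nearly reproduced by one of a small family of filters.

\begin{lemma}\label{lem:filter}
For each $\kappa\ge1$ there is a family $\cK$ of at most $\eps^{-C}$ functions, supported in $B(0,C\theta w)$ and satisfying
\[
\|K\|_1\le C,\qquad\|K\|_\infty\le C\kappa\theta^{-d}\eps^{-m},
\]
with the following property. For all $f,f'\in\cC(x_0,\kappa)$, some $K\in\cK$ has
\[
|(f-f')-K*(f-f')|\le C\eps/\theta\quad\text{on }B(x_0,2w).
\]
\end{lemma}

\begin{lemma}\label{lem:recover}
There is a procedure $\textsc{Recover}(x_0,\kappa)$ that makes at most $C\kappa w^d\theta^{-d}\eps^{-m}\log^2(1/\eps)$ $\eps$-evaluations and returns a continuous function $\hat f$. If $f\in\cC(x_0,\kappa)$, then with probability at least $1-\eps$ we have $|f-\hat f|\le C\eps/\theta$ on $B(x_0,w)$.
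\end{lemma}

The cost of one window is proportional to $\kappa$. By Lemma~\ref{lem:fiber}, the number of windows that must be tried is proportional to $1/\kappa$. Algorithm~\ref{alg:window} uses this cancellation.

\begin{algorithm}[t]
\caption{Window Search}\label{alg:window}
\For{$\kappa=1,2,4,\dots$ up to $C/w$}{
Draw $\lceil Cw^{-d}\kappa^{-1}\log(1/\eps)\rceil$ uniform centers on the torus\\
\For{each center $x_0$}{
Compute $\hat f=\textsc{Recover}(x_0,\kappa)$\\
Add a maximizer of $\hat f$ on $B(x_0,w)$ to the list of candidates
}
}
Make an $\eps$-evaluation at every candidate and return the best one
\end{algorithm}

\begin{proposition}\label{prop:window}
Algorithm~\ref{alg:window} makes at most $C\eps^{-m-d/r}\log^4(1/\eps)$ $\eps$-evaluations. With probability at least $1-2\eps$, its output has error at most $C\eps^{1-1/r}$.
\end{proposition}

\section{Lower Bounds}

The formula for $\mu$ describes the narrowest peak that a composition can hide. A peak of height $\eps$ in $g$ can have width $\delta=\eps^{1/s}$. Each of $J-1$ components passes one coordinate to $g$, confining it to an interval of length about $\delta$. The last component has a critical point at the peak, and confines all the other coordinates to intervals of length about $\delta^{1/\beta}$. The resulting peak of $f$ has volume of order $\delta^\mu$.

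\begin{proposition}\label{prop:lower}
In each model and for all large $T$, we have $E_T\ge cT^{-1/(m+2)}$ if $\sigma>0$, and $E_T\ge cT^{-1/m}$ if $\sigma=0$ and $m>0$.
\end{proposition}

\section{Discussion}

Consider $d=10$, $J=3$, squared exponential kernels and Lipschitz $g$. A general Lipschitz bandit has regret exponent $11/12$. Using the composite structure lowers it to $7/8$, and knowing $g$ lowers it no further. If $g$ is unknown, measuring two components still leaves it at $7/8$, while measuring all three gives $4/5$. Measuring all three and knowing $g$ gives $1/2$.

For Lipschitz $g$ and $J\ge2$, decomposed feedback improves the exponent exactly when $\nu>1$. Without that feedback, smoothness of the components beyond two derivatives has no effect on the exponent. For sufficiently smooth $g$, and in particular for a weighted sum, decomposed feedback gives no polynomial gain. This is consistent with the larger improvement that \cite{wang} observed in its nonlinear experiment.

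\section{Conclusions}

We determined the minimax exponents for optimizing a composite function with and without access to its components. For Lipschitz outer functions, the same exponents govern cumulative regret.

These are worst-case results, and a particular $g$ or a GP prior may be easier. Algorithm~\ref{alg:window} is designed for query efficiency, and we make no claim about its running time. Two questions remain open: the regret exponent in models A and P when $J<d$ and $1<s<\nu$, and the rate when $g$ is known and only some components are observed.

\appendix
\section{Appendix: Proofs of the Upper Bounds}

\subsection{Proof of Proposition \ref{prop:poly}}

We use barycentric spanners \cite{ak}. Let $V$ be an $n$-dimensional space of functions on a finite set. Choose points $x_1,\dots,x_n$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the Lagrange functions of these points are bounded by one. So if $u$ is within $C\eps$ of $V$, then interpolating $\eps$-accurate values of $u$ at these points estimates $u$ within $C(n+1)\eps$.

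Partition $\X$ into $C\eps^{-d/\nu}$ cubes of side at most $\eps^{1/\nu}$. On each cube, every $f_j$ is within $C\eps$ of its Taylor polynomial. Apply the preceding construction to the part of $S$ in each cube. If the components are observed, this gives $\hat F$ with $|\hat F-F|\le C\eps$ on $S$. In model D, return $g\circ\hat F$.

In model U, let $\delta=\eps^{1/s}\ge\eps$. Tile $\R^J$ by cubes of side $\delta$, and group the points $x\in S$ by the cube containing $\hat F(x)$. Since $F$ is bounded and $\min\{\nu,1\}$-H\"older, the number of groups is at most
\[
C\min\{\delta^{-J},\delta^{-d/\min\{\nu,1\}}\}\le C\eps^{-m_{\rm U}}.
\]
On each group, $f$ is within $C\eps$ of a polynomial of bounded degree in the known function $\hat F$. Apply the construction again, now using rewards.

Finally, if $J\ge d$ or $s\ge\nu$, then $m_{\rm A}=d/\min\{\nu,s\}$. The chain rule gives $\|f\|_{C^{\min\{\nu,s\}}}\le C$, so we can apply the construction directly to $f$. \qed

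\subsection{Proof of Lemma \ref{lem:fiber}}

Let $L\ge1$ be a constant that bounds $\|DF\|$ and the $(\beta-1)$-H\"older seminorm of $DF$. Take a maximizer $x^*$, and put $A=DF(x^*)$ and $\tau=\tau_F(x^*)\le L$. Let $\kappa$ be the least power of two with $\kappa\ge\max\{1,2\tau w^{1-\beta}\}$. Then $\kappa\le C/w$. If $\kappa\le16L$, the point $x^*$ alone suffices.

Otherwise $\kappa<4\tau w^{1-\beta}$. Put $\ell=(\tau/4L)^{1/(\beta-1)}$. Since $1/(\beta-1)\ge1$,
\[
\frac14\ge\ell\ge w\Big(\frac\kappa{16L}\Big)^{1/(\beta-1)}\ge\frac{w\kappa}{16L}.
\]
The remainder $\zeta(y)=F(x^*+y)-F(x^*)-Ay$ vanishes at $0$ and is $(\tau/4)$-Lipschitz on $B(0,\ell)$. The pseudoinverse $A^+$ has norm $1/\tau$ and satisfies $AA^+=I$. Fix $v\in\ker A$ with $|v|\le\ell/2$. Then $u\mapsto-A^+\zeta(v+u)$ is a contraction of the ball of radius $\ell/2$ in $(\ker A)^\perp$ into itself. Its fixed point $u(v)$ satisfies $F(x^*+v+u(v))=F(x^*)$. Hence $x^*+v+u(v)$ maximizes $f$.

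Since $J<d$, there is a unit vector $e\in\ker A$. Take $v=iwe$ for the integers $0\le i\le\ell/(2w)$. This gives at least $\kappa/(32L)$ maximizers in $B(x^*,\ell)$. Their projections on $e$ are $w$-separated, and since $\ell\le1/4$ they are also $w$-separated on the torus. At each of them, $\tau_F\le\tau+L\ell^{\beta-1}=5\tau/4\le\kappa w^{\beta-1}$. \qed

\subsection{Proof of Proposition \ref{prop:volume}}

If $J\ge d$ or $\nu\le1$, then $m_{\rm A}=d/\min\{\nu,1\}$. A ball of radius $c\eps^{1/\min\{\nu,1\}}$ about a maximizer suffices.

Otherwise $m_{\rm A}=\mu$. Apply Lemma~\ref{lem:fiber} with $w=\eps^{1/\beta}$. At each resulting maximizer $x$, let $e_1,\dots,e_d$ be right singular vectors of $DF(x)$, in decreasing order of singular value. Consider the box of points $x+\sum_iy_ie_i$ with
\[
|y_i|\le c_0\eps\ \ (i<J),\qquad|y_J|\le c_0w/\kappa,\qquad|y_i|\le c_0w\ \ (i>J).
\]
On this box, Taylor's theorem gives $|F-F(x)|\le Cc_0(\eps+w^\beta)=2Cc_0\eps$. For a small constant $c_0$, the boxes are disjoint and $f\ge f^*-\eps$ on each. Their total volume is at least $c\kappa\cdot\eps^{J-1}w^{d-J+1}/\kappa=c\eps^\mu$. \qed

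\subsection{Proof of Lemma \ref{lem:filter}}

\emph{Step 1: splitting $g$ into scales.}
In each of $\R^d$ and $\R^J$, fix a smooth function $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,r$. Let $u^{(h)}$ be the mollification of $u$ by $\varphi$ at scale $h\le1$. If $\|u\|_{C^a}\le C$ and $a\le r$, then
\begin{equation}\label{eq:moll}
\|u-u^{(h)}\|_\infty\le Ch^a,\qquad
\|D^nu^{(h)}\|_\infty\le Ch^{\min\{a-n,0\}}\quad(n\le r).
\end{equation}
For $l=0,\dots,r$, put $\rho_l=\delta^{l/r}$. Define $g_0=g^{(1)}$ and $g_l=g^{(\rho_l)}-g^{(\rho_{l-1})}$ for $l\ge1$. Then
\begin{equation}\label{eq:pieces}
\Big\|g-\sum_lg_l\Big\|_\infty\le C\eps,\qquad
\|D^ng_l\|_\infty\le C\theta^{-1}\rho_l^{s-n}\quad(1\le n\le r).
\end{equation}
For $l=0$ or $n\ge s$, the derivative bound follows from the second part of \eqref{eq:moll}. For $l\ge1$ and $n<s$, apply the first part to $D^ng$ and use $\rho_{l-1}^s=\rho_l^s/\theta$.

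Set $h_l=\min\{w,(\eps\rho_l^{1-s})^{1/\nu}\}$ and $G_l=g_l\circ F^{(h_l)}$. We have $\|g_l\circ F-G_l\|_\infty\le C\theta^{-1}\rho_l^{s-1}h_l^\nu\le C\eps/\theta$. Therefore
\begin{equation}\label{eq:sum}
\Big\|f-\sum_lG_l\Big\|_\infty\le C\eps/\theta.
\end{equation}

\emph{Step 2: one filter for each scale.}
Let $\mathcal O$ be a $w$-net of the orthogonal group, of size at most $Cw^{-d^2}$. For $O=(e_1,\dots,e_d)\in\mathcal O$, define
\[
M_{O,l}\,y=\theta\Big(\min\{h_l,\rho_l\}\sum_{i<J}y_ie_i+\frac{h_l}\kappa y_Je_J+h_l\sum_{i>J}y_ie_i\Big)
\]
and the convolution operator
\[
(Q_{O,l}u)(x)=\int\varphi(y)\,u(x-M_{O,l}\,y)\,dy.
\]
Its kernel is supported in $B(0,\theta w)$, has $L^1$ norm at most $C$, and is bounded by $C\kappa\theta^{-d}/V_l$, where $V_l=\min\{h_l,\rho_l\}^{J-1}h_l^{d-J+1}$. We claim that
\begin{equation}\label{eq:vol}
V_l\ge\min\{\delta^\mu,\eps^{d/\nu}\}=\eps^m.
\end{equation}
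If $h_l=w$, then $V_l\ge\delta^{J-1}w^{d-J+1}=\delta^\mu$. Suppose instead that $h_l=(\eps\rho_l^{1-s})^{1/\nu}$. If $h_l\le\rho_l$, then $V_l=h_l^d\ge\eps^{d/\nu}$. If $h_l>\rho_l$, then $V_l$ is the value at $\rho_l\in[\delta,1]$ of the monotone function
\[
\rho\mapsto\rho^{J-1}(\eps\rho^{1-s})^{(d-J+1)/\nu}.
\]
Its values at the endpoints are $\delta^{J-1+(d-J+1)/\nu}\ge\delta^\mu$ and $\eps^{(d-J+1)/\nu}\ge\eps^{d/\nu}$. This proves \eqref{eq:vol}.

\emph{Step 3: a suitable frame reproduces each scale.}
Let $f=g\circ F\in\cC(x_0,\kappa)$, with $\tau_F(x_1)\le\kappa w^{\beta-1}$ at $x_1\in B(x_0,w)$. Choose $O\in\mathcal O$ within $w$ of an ordered right singular frame of $DF(x_1)$. Since $DF$ is $(\beta-1)$-H\"older and $w\le w^{\beta-1}$, on $B(x_0,4w)$ we have
\[
|DF\,e_J|\le C\kappa w^{\beta-1},\qquad|DF\,e_i|\le Cw^{\beta-1}\quad(i>J).
\]
Fix $l$, and let $v=M_{O,l}\,y$ with $|y|\le1$. Recall that $h_l^\beta\le w^\beta=\delta\le\rho_l$ and $\|DF-DF^{(h_l)}\|_\infty\le Ch_l^{\beta-1}$. On $B(x_0,4w)$ it follows that
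\begin{align*}
|DF^{(h_l)}v|&\le C\theta(\rho_l+w^\beta)\le C\theta\rho_l,\\
|D^nF^{(h_l)}[v,\dots,v]|&\le C\theta^nh_l^{\min\{\nu,n\}}\le C\theta^n\rho_l\qquad(2\le n\le r).
\end{align*}
By Fa\`a di Bruno's formula, the $r$th derivative of $t\mapsto G_l(x-tv)$ is a bounded number of terms $D^ng_l[v_1,\dots,v_n]$. Here the $v_i$ are directional derivatives of $F^{(h_l)}$ whose orders sum to $r$. By \eqref{eq:pieces}, while $x-tv\in B(x_0,4w)$, each term has size at most
\[
C\theta^{-1}\rho_l^{s-n}\cdot\theta^r\rho_l^n\le C\eps/\theta.
\]
The vanishing moments of $\varphi$ remove the Taylor terms of orders $1,\dots,r-1$. Hence $|(I-Q_{O,l})G_l|\le C\eps/\theta$ on $B(x_0,(4-\theta)w)$.

\emph{Step 4: combining the filters.}
Put $H_O=\prod_{l=0}^r(I-Q_{O,l})$. Its factors commute, are bounded in the supremum norm, and use only values within distance $\theta w$. In $H_OG_l$, apply the $l$th factor first. Together with \eqref{eq:sum}, this gives $|H_Of|\le C\eps/\theta$ on $B(x_0,3w)$ when $\eps$ is small.

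For $f'$, choose $O'$ in the same way. Then on $B(x_0,2w)$,
\[
|H_OH_{O'}(f-f')|\le|H_{O'}H_Of|+|H_OH_{O'}f'|\le C\eps/\theta.
\]
Let $\cK$ consist of the kernels of the operators $I-H_OH_{O'}$ for $O,O'\in\mathcal O$. Each such operator is a signed sum of a bounded number of nonempty products of the $Q$'s. Young's inequality and \eqref{eq:vol} give the stated norm bounds. The supports have radius at most $2(r+1)\theta w$. \qed

\subsection{Proof of Lemma \ref{lem:recover}}

The members of $\cC=\cC(x_0,\kappa)$ are periodic, bounded by one and $C$-Lipschitz. Fix a finite $\eps$-net $\cC'\subset\cC$ in the supremum norm. Let $P=\lceil\log_2(1/\eps)\rceil$, and for $0\le p\le P$ put
\[
W_p=B(x_0,(2-p/P)w),\qquad\Delta_p=2^{1-p}+C_1\eps/\theta,
\]
where $C_1$ is chosen below. For small $\eps$, every $K\in\cK$ is supported in $B(0,w/P)$. We construct $\hat f_p\in\cC'$ with $|f-\hat f_p|\le\Delta_p$ on $W_p$, starting from an arbitrary $\hat f_0$.

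Put $\Lambda=\kappa w^d\theta^{-d}\eps^{-m}$. We have $\Lambda\ge1$, since $w^d\ge\delta^\mu\ge\eps^m$. Given $\hat f_p$, draw $N=\lceil C\Lambda\log(1/\eps)\rceil$ fresh uniform points $X_i\in W_p$, and obtain $\eps$-evaluations $Y_i$. For $K\in\cK$ and $x$ in an $\eps$-net of $W_{p+1}$ of size at most $C\eps^{-d}$, compute
\[
S(K,x)=\frac{|W_p|}N\sum_{i=1}^NK(x-X_i)\big(Y_i-\hat f_p(X_i)\big).
\]
Let $\hat f_{p+1}$ minimize, over $u\in\cC'$, the discrepancy
\[
\mathcal D(u)=\max_{K,x}\big|S(K,x)-K*(u-\hat f_p)(x)\big|.
\]

Suppose that $f\in\cC$ and that the bound holds at stage $p$. Conditionally on the past, the variables $|W_p|K(x-X_i)(f-\hat f_p)(X_i)$ are independent with mean $K*(f-\hat f_p)(x)$. They are bounded by $C\Lambda\Delta_p$ and have second moment at most $C\Lambda\Delta_p^2$. By Bernstein's inequality, their average is within $\Delta_p/8$ of its mean except with probability $2e^{-cN/\Lambda}$. The same inequality gives $|W_p|N^{-1}\sum_i|K(x-X_i)|\le C$ with a failure probability of the same form. On this event the evaluation errors change $S(K,x)$ by at most $C\eps$.

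There are at most $\eps^{-C}$ pairs $(K,x)$. So, with probability at least $1-\eps^2$, we have $\mathcal D(f)\le\Delta_p/8+C\eps$. Since $\cC'$ is an $\eps$-net, $\mathcal D(\hat f_{p+1})$ obeys the same bound with a larger $C$. Thus
\[
|K*(f-\hat f_{p+1})(x)|\le\Delta_p/4+C\eps\quad\text{for every pair }(K,x).
\]
Apply Lemma~\ref{lem:filter} to $f$ and $\hat f_{p+1}$, and use Lipschitz continuity between net points. We obtain $|f-\hat f_{p+1}|\le\Delta_p/4+C_2\eps/\theta$ on $W_{p+1}$, where $C_2$ does not depend on $C_1$. For $C_1=2C_2$, this is at most $\Delta_{p+1}$.

Return $\hat f_P$. The procedure makes $PN$ evaluations and fails with probability at most $P\eps^2\le\eps$. \qed

\subsection{Proof of Proposition \ref{prop:window}}

Since $\kappa\le C/w$, rounding up the number of centers costs only a constant factor. By Lemma~\ref{lem:recover}, each value of $\kappa$ uses at most $C\theta^{-d}\eps^{-m}\log^3(1/\eps)$ evaluations. There are $O(\log(1/\eps))$ values.

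Take $\kappa$ from Lemma~\ref{lem:fiber}. The balls of radius $w/2$ about the maximizers in that lemma have total volume at least $c\kappa w^d$. With probability at least $1-\eps$, some center $x_0$ falls in one of them. For the first such center, $f\in\cC(x_0,\kappa)$ and $B(x_0,w)$ contains a maximizer. With conditional probability at least $1-\eps$, its candidate has error at most $C\eps/\theta$. The final comparison loses at most $2\eps$. \qed

\section{Proof of Proposition \ref{prop:lower}}

\begin{lemma}\label{lem:needle}
Fix $\alpha>0$. Suppose that for each small $\eps$ there are a random instance indexed by $a$, with $g$ independent of $a$ if $g$ is known, and sets $N_a\subset\X$, such that:
\begin{enumerate}
\item the reward vanishes outside $N_a$, and its maximum is at least $c\eps$;
\item the observable means equal fixed reference functions outside $N_a$, and differ from them by at most $C\eps$ on $N_a$;
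\item $\Pr_a(x\in N_a)\le C\eps^\alpha$ for every $x\in\X$.
\end{enumerate}
Then, for large $T$, we have $E_T\ge cT^{-1/(\alpha+2)}$ if $\sigma>0$, and $E_T\ge cT^{-1/\alpha}$ if $\sigma=0$.
\end{lemma}

\begin{proof}
Let $\mathbb P$ be the joint law of $a$, the history and $\hat x$. Let $\mathbb Q$ be the same law when observations come from the reference functions. Under $\mathbb Q$, the learner's choices are independent of $a$. So the expected number of queries in $N_a$ is at most $CT\eps^\alpha$, and $\mathbb Q(\hat x\in N_a)\le C\eps^\alpha$.

If $\sigma>0$, the chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le CT\eps^{\alpha+2}$. If $\sigma=0$, the two experiments agree until a query enters $N_a$, so their total variation distance is at most $CT\eps^\alpha$. Take $\eps$ to be a small multiple of $T^{-1/(\alpha+2)}$ or $T^{-1/\alpha}$, respectively. Using Pinsker's inequality in the first case, the distance is at most $1/4$. Hence $\mathbb P(\hat x\notin N_a)\ge1/2$, and the expected error is at least $c\eps$. \qed
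\end{proof}

We now realize each term of \eqref{eq:m} as $\alpha$. In any dimension, let $b$ be a smooth function supported in the unit ball with $0\le b\le1=b(0)$. Components that we do not specify are zero.

\paragraph{The term $d/\nu$, in every model.}
Take $g(z)=cz_J$ on $[-1,1]^J$, extended by a smooth cutoff. If $\nu<\infty$, take $f_J(x)=c\eps\,b((x-a)/\eps^{1/\nu})$ with $a$ uniform on $\X$. Scaling the Sobolev norm shows that $f_J$ is admissible. The lemma applies with zero reference functions and $\alpha=d/\nu$.

If $\nu=\infty$ and $\sigma>0$, take $f_J=\pm T^{-1/2}k_J$. The errors of any recommendation in these two instances sum to at least $cT^{-1/2}$, and their KL divergence is bounded. The Bretagnolle--Huber inequality \cite{ls} gives $E_T\ge cT^{-1/2}$.

This settles model D, and all models when $\nu\le1$. From now on let $\nu>1$ and $\delta=\eps^{1/s}$.

\paragraph{Building blocks.}
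For $j\le\min\{J,d\}$, let $e_j$ be the $j$th coordinate vector, and put
\[
u_j(x)=\tfrac12\big(k_j(x-2e_j)-k_j(x+2e_j)\big).
\]
This function has RKHS norm at most one. It vanishes at $0$, its gradient there is a nonzero multiple of $e_j$, and $|u_j(x)|\ge c|x_j|$ on $[-1,1]^d$.

Let $v=k_J$ if $\nu\ge2$, and let $v(x)=c\delta\,b(x/\delta^{1/\nu})$ if $\nu<2$. In the first case, convexity of $\bar k_J$ gives $v(0)-v(x)\ge c|x|^2$ on $[-1,1]^d$. So in both cases $v$ is admissible, and there is a constant $c_1\le1$ such that
\[
x\in[-1,1]^d,\quad|v(x)-v(0)|<c_1\delta\quad\Longrightarrow\quad|x|\le\delta^{1/\beta}.
\]
Finally, $g_{z_0}(z)=c\eps\,b((z-z_0)/(c_1\delta))$ has $C^s$ norm at most one for small $c$. In the instances below, $N_a$ is the set where the reward is nonzero, and the reference reward is zero.

\paragraph{Model A.}
Let $F_0=(u_1,\dots,u_{J-1},v)$ if $J<d$, and $F_0=(u_1,\dots,u_d,0,\dots,0)$ if $J\ge d$. Take $F_a(x)=F_0(x-a)$ with $a$ uniform on $\X$, and $g=g_{F_0(0)}$. The reward at $a$ is $c\eps$.

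If $J<d$, then $x\in N_a$ forces $|x_j-a_j|\le C\delta$ for $j<J$, and $|x-a|\le\delta^{1/\beta}$. If $J\ge d$, it forces $|x-a|\le C\delta$. In both cases $\Pr_a(x\in N_a)\le C\delta^\mu$, so $\alpha=\mu/s$.

\paragraph{Model U.}
For $n\le\min\{J,d\}$, the map
\begin{equation}\label{eq:chart}
a\mapsto(u_1(a),\dots,u_n(a),a_{n+1},\dots,a_d)
\end{equation}
is bi-Lipschitz on a fixed small cube $[0,c]^d$. Draw $a$ uniformly from this cube. With $n=\min\{J,d\}$, take the fixed map $F=(u_1,\dots,u_n,0,\dots,0)$ and the random outer function $g_{F(a)}$. The observed components do not depend on $a$. By \eqref{eq:chart}, $\Pr_a(x\in N_a)\le C\delta^n$, so $\alpha=n/s$.

\paragraph{Model P.}
If $J\ge d$, use the instance of model U. Otherwise, draw $a$ as above, and take
\[
F_a(x)=(u_1(x),\dots,u_{J-1}(x),v(x-a))
\]
with outer function $g_{F_a(a)}$. Again the observed components do not depend on $a$. If $x\in N_a$, then $|u_j(a)-u_j(x)|\le\delta$ for $j<J$, and $|a-x|\le\delta^{1/\beta}$. By \eqref{eq:chart} with $n=J-1$, this has probability at most $C\delta^\mu$. So $\alpha=\mu/s$. \qed

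\begin{remark}
For $s=1$, $\nu\ge2$ and $J\ne d$, one ReLU network gives the lower bound in model A for all horizons. Take
\[
g(z)=c\max\Big\{0,\ z_J-\tfrac12-\sum_{j<J}|z_j|\Big\}
\]
on $[-1,1]^J$. Let $f_j=u_j(\cdot-a)$ for $j\le\min\{J-1,d\}$, and $f_J=(\frac12+\eps)k_J(\cdot-a)$. The reward at $a$ is $c\eps$. A nonzero reward forces $|x-a|\le C\sqrt\eps$, and $|x_j-a_j|\le C\eps$ for these $j$. Lemma~\ref{lem:needle} applies with $\alpha=\mu$.
\end{remark}

\section{Proof of Theorem \ref{thm:error}}

Proposition~\ref{prop:lower} gives the lower bounds. For the upper bounds, in the cases of Proposition~\ref{prop:poly}, take $S$ to be a grid fine enough to contain an $\eps$-optimal point, and maximize the estimate. In the remaining case, $J<d$ and $s<\nu$, use Proposition~\ref{prop:window} with $r$ large.

Thus, for every $\eta>0$, at most $C\eps^{-m-\eta}$ $\eps$-evaluations give error at most $C\eps^{1-\eta}$ with probability at least $1-2\eps$. Without noise, each evaluation takes one round. With noise, averaging $\lceil C\eps^{-2}\log(1/\eps)\rceil$ observations makes all evaluations accurate with probability at least $1-\eps$. Since $|f|\le1$, failures add $O(\eps)$ to the expected error. Choose $\eps$ to fit the budget $T$, and let $\eta\to0$. \qed

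\section{Proof of Theorem \ref{thm:regret}}

The lower bounds follow from Proposition~\ref{prop:lower} and $R_T\ge TE_T$.

In the cases of Proposition~\ref{prop:poly}, start with a finite grid containing a $1/T$-optimal point. In phase $i$, estimate $f$ within $C2^{-i}$ on the surviving points. Discard those whose estimate is more than $2C2^{-i}$ below the largest. Implement each evaluation by $\lceil C4^i\log T\rceil$ observations, so that all are accurate with probability at least $1-1/T$.

On this event the best grid point survives, and every point played in phase $i$ is within $C2^{-i}$ of it in value. Relative to that point, phase $i$ has regret at most $C2^{i(m+1)}\log T$. Sum this over the phases with $2^i\le T^{1/(m+2)}$. Every later round costs at most $CT^{-1/(m+2)}$. The total is $O(T^{(m+1)/(m+2)}\log T)$.

Now let $s=1$ in model A or P. Draw $N=\lceil T^{m/(m+2)}\rceil$ uniform arms on the torus. By Proposition~\ref{prop:volume}, the expected error of the best arm is at most
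\[
\int_0^1e^{-cNt^m}\,dt+e^{-cN}\le CN^{-1/m}.
\]
On $N\le T$ arms with $\sigma$-sub-Gaussian noise, the regret of MOSS is at most $39\sigma\sqrt{NT}$ plus the sum of the gaps \cite[Theorem 9.1]{ls}. Therefore
\[
R_T\le CTN^{-1/m}+39\sigma\sqrt{NT}+2N\le CT^{(m+1)/(m+2)}.
\]
This argument uses only a bound on $\|F\|_{C^{\min\{\nu,2\}}}$. For $\nu\notin\{1,2\}$, Section~\ref{sec:kernels} provides it with no loss in the exponent. \qed

\section{Proof of Theorem \ref{thm:gap}}

Here $m=\max\{14/29,9/20\}=14/29$, so Theorem~\ref{thm:error} gives the claim about $E_T$.

Let $h$ be small. Place at least $ch^{-7}$ disjoint balls $B(p,3h)$ in $\X$. Fix a smooth $\psi:\R^7\to[0,1]$, supported in $B(0,3)$ and equal to one on the unit sphere, with $1-\psi(y)\ge c(|y|-1)^2$ for $|y|\le2$. Let $a=(p,u)$ consist of a uniformly chosen center and an independent uniform unit vector. On $\X$, define
\begin{gather*}
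f_1(x)=c_1(\langle u,x-p\rangle-h),\qquad f_2(x)=c_1|x-p-hu|^2,\\
f_3(x)=c_1h^{18}\sum_{p'}\psi((x-p')/h),
\end{gather*}
where the sum is over all centers. The RKHS is the Sobolev space of order $18$, so these functions are admissible for small $c_1$, after a cutoff outside $\X$. With $\eps=c_2h^{20}$, take
\[
g(z)=c_2z_3+\eps\,b\big((z_1,z_2)/(c_1h^2)\big)
\]
on $[-1,1]^3$. For small $c_2$, it extends to a function of $C^{10}$ norm at most one. It does not depend on $a$.

Let $N_a$ be the set where the bump term is nonzero, and put $\Gamma(x)=c_2(\max f_3-f_3(x))$. Both terms of the reward are maximal at $p+hu$. Hence
\begin{equation}\label{eq:gap}
f^*-f(x)\ge\Gamma(x)+\eps-\eps\mathbf 1\{x\in N_a\}.
\end{equation}

Fix $x$, and write $y=(x-p)/h$ and $t=\big||y|-1\big|$. If $x\in N_a$, then $|y|\le2$ and $|\langle u,y\rangle-1|\le h$. The first condition holds for at most one center. The second confines $\xi=\langle u,y/|y|\rangle$ to an interval of length at most $4h$ on which $\xi\ge1-h-t$. In $\R^7$, the density of $\xi$ is proportional to $(1-\xi^2)^2$. Since $\Gamma(x)\ge ch^{18}t^2$ when $|y|\le2$, we get
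\begin{equation}\label{eq:hit}
\Pr\nolimits_a(x\in N_a)\le Ch^7\cdot h(t+h)^2\le C\sqrt\eps\,\frac{\Gamma(x)+\eps}\eps.
\end{equation}
If no center has $|y|\le2$, the probability is zero and the final bound still holds.

Choose $h$ so that $T\eps^{5/2}$ is a small constant. Stop the learner at the first round $n$ with $\sum_{i\le n}(\Gamma(x_i)+\eps)\ge\eps T$. Then $n\le T$. For large $T$, the sum is at most $2\eps T$, because one term is at most $Ch^{18}\le\eps T$.

Let $Z$ count the queries in $N_a$ up to round $n$. Let $\mathbb P$ be the joint law of $a$ and the stopped history, and let $\mathbb Q$ be this law when the reward is $c_2f_3$. Under $\mathbb Q$, the history is independent of $a$, so \eqref{eq:hit} gives $\E_{\mathbb Q}Z\le C\sqrt\eps\,T$. It follows that
\[
\mathbb Q(Z>T/2)\le C\sqrt\eps,\qquad
\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{\eps^2}{2\sigma^2}\E_{\mathbb Q}Z\le CT\eps^{5/2}.
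\]
By Pinsker's inequality, $\mathbb P(Z\le T/2)\ge1/2$. On that event, \eqref{eq:gap} gives regret at least $\eps T/2$. Therefore $R_T\ge\eps T/4\ge cT^{3/5}$. \qed

\end{document}
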